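# Social Machine Learning from Joint Dependence, with Depth-Free Guarantees at Bounded Path Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Social machine learning adds the outputs of local classifiers over a graph and over time. Its drift depends only on the marginal distributions of the agents' features, so it misses information carried by their dependence. This work shows that two scalar diffusions, separated by one nonlinearity, remove the limitation. We assume two classes, bounded features that are i.i.d. over time, a strongly connected graph, and synchronized training examples. Whenever the two *joint* distributions differ, the agents learn consistently with probability tending to one as the training set grows.

We then compare the agents with a centralized neural network that sees all $n_0$ attributes. If some network of path norm $B$ has logistic risk at most $\log2-\Delta$, then $O(\log n_0)$ examples suffice. The constant is very large, but it depends only on $B/\Delta$, the confidence level and two parameters of the diffusion, and not on depth or width.

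The main tool is an approximation theorem. On the cube, every network with unit path norm and 1-Lipschitz activations is within $\varepsilon$ of a polynomial of degree $\exp(O(\log^2(1/\varepsilon)))$, whatever its depth, width, offsets and input dimension. For fixed path norm and accuracy, networks of arbitrary depth are therefore improperly learnable in polynomial time. An example shows that a Lipschitz read-out of one diffused scalar cannot avoid a margin that is exponentially small in $B/\Delta$.

## 1. Introduction and Related Work

In social learning, networked agents identify a hidden state by exchanging statistics of their private observations [5, 6]. Bordignon, Vlaski, Matta and Sayed [1] replaced the likelihoods required by these strategies with trained classifiers, and called the result Social Machine Learning (SML). They established consistency when the local classifiers have average logistic risk below $\log 2$, and applied the result to neural networks with $\ell_1$-bounded weights. Later works refined the analysis and treated finite amounts of prediction data [2, 3, 4].

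The model in [1] allows the features to be dependent across agents, but the strategy does not exploit this dependence. The mean of a sum of local scores is determined by the marginals. Suppose that two sensors see correlated noise under one hypothesis and independent noise under the other. A centralized classifier can separate the hypotheses, while every choice of local classifiers has the same drift under both. Multiterminal testing handles such problems using known distributions and block codes [7], and the theory of classifier-based tests assumes that the data are in one place [8].

We ask whether the diffusion recursion itself can recover this information, and whether it can detect whatever a centralized deep classifier detects. We run the recursion of [1] twice and apply a power function between the two layers. Features are bounded and i.i.d. over time. Unlike in [1], training is cooperative and uses synchronized examples. We show that:

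*i)* on every strongly connected graph, distinct joint distributions suffice for consistent learning (Theorem 1 and Corollary 1);

*ii)* a neural network of bounded path norm with 1-Lipschitz activations is uniformly close, on the cube, to a polynomial whose degree is quasi-polynomial in the inverse accuracy and independent of the architecture (Theorem 2);

*iii)* if such a network, acting on all features together, has risk below $\log2$, then the agents learn from a number of examples that does not depend on its depth or width (Theorem 3);

*iv)* this conversion can require an exponential loss of margin when one diffused scalar is read through a Lipschitz function (Theorem 4).

Independence of depth is always meant at a fixed path norm. The path norm of a particular architecture may itself grow with depth.

Result *ii)* is the technical core. Work on norm-constrained networks has mostly concerned their statistical complexity [9, 10, 11, 12], which does not reveal which interactions among the inputs a network can use. Polynomial approximation has been used to obtain efficient learning algorithms [13, 14, 15]. There the degree or norm of the approximant compounds from layer to layer, so the guarantees are for constant depth. The depth reduction of [9] requires Schatten-norm constraints and leaves a number of layers that is polynomial in $1/\varepsilon$. To our knowledge, no depth-independent degree bound was available for the path-norm class. The closest result in spirit is the horizon-independent expansion for optimal stopping in [16].

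Several ingredients are borrowed. The use of cumulants of linear mixtures is standard in source separation [19]. The observation that norm constraints limit how much successive layers can do appears in [9, 10]. Our smoothing estimate is modeled on the Yosida approximation of monotone operators [18], and the final truncation follows Barvinok's interpolation method [17]. The new step is to prove that a smoothed network of any depth is analytic in a *sector* of complex smoothing parameters.

*Notation:* Boldface denotes random variables, and a tilde marks training quantities. The symbol $[Z]^+_-$ is the value of a mean or cumulant $Z$ under class $+1$ minus its value under class $-1$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. The imaginary unit is $\jmath$, and $C,C'$ are universal constants.

## 2. The Decision-Making Problem

There are $K$ agents and an equiprobable state $\boldsymbol\gamma\in\{-1,+1\}$. At time $i$, agent $k$ observes $\boldsymbol h_{k,i}$. We stack these observations into $\boldsymbol h_i\in[-1,1]^{n_0}$. Attribute $j$ is written $h(j)$, and $o(j)$ is the agent that observes it.

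Given $\gamma$, the vectors $\boldsymbol h_i$ are i.i.d. with an unknown law $L(\cdot|\gamma)$. The dependence across agents is arbitrary. Define the moment gap of order $d$:
$$
M_d\triangleq\max_{1\le r\le d}\ \max_{j_1,\dots,j_r}\ \Big|\big[\mathbb E\,\boldsymbol h(j_1)\cdots\boldsymbol h(j_r)\big]^+_-\Big|,\tag{1}
$$
where indices may repeat. Polynomials are dense among continuous functions on the cube, so the two laws differ if and only if $M_d>0$ for some $d$.

For each class, the training set contains $N$ independent examples from $L(\cdot|\gamma)$, independent of the prediction stream. Each agent stores its own attributes of each example. Some synchronization of this kind is necessary. If the marginals agree and the agents' training sets are independent, then exchanging the two classes leaves the law of the training data unchanged.

The graph is strongly connected and has a self-loop. Its left-stochastic combination matrix $A=[a_{\ell k}]$ therefore satisfies $[A^t]_{\ell k}\to\pi_\ell>0$. The adaptive diffusion used in [1] is
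$$
\boldsymbol\lambda_{k,i}=\sum_{\ell=1}^K a_{\ell k}\big[(1-\delta)\boldsymbol\lambda_{\ell,i-1}+\delta\,\boldsymbol c_{\ell,i}\big],\qquad \widehat{\boldsymbol\gamma}_{k,i}=\operatorname{sign}(\boldsymbol\lambda_{k,i}),\tag{2}
$$
with $\boldsymbol\lambda_{k,0}=0$. Learning is *consistent* if, under both states, the limiting error probability of every agent vanishes as $\delta\to0$. In [1], the input $\boldsymbol c_{\ell,i}$ is a function of $\boldsymbol h_{\ell,i}$ alone. Here it will be produced by a first diffusion layer.

## 3. Local Instantaneous Scores

Each agent computes a scalar score $u_\ell(\boldsymbol h_{\ell,i})$. The scores are diffused with a fixed step-size $\delta_0\in(0,1]$:
$$
\boldsymbol x_{k,i}=\sum_{\ell=1}^K a_{\ell k}\big[(1-\delta_0)\boldsymbol x_{\ell,i-1}+\delta_0\,u_\ell(\boldsymbol h_{\ell,i})\big],\qquad \boldsymbol x_{k,0}=0.\tag{3}
$$
An arbitrary agent, labeled $1$, reads the result. Agent $\ell$ uses a gain $\kappa_\ell>0$ such that the delay weights
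$$
p_\ell(t)\triangleq\kappa_\ell\,\delta_0(1-\delta_0)^t[A^{t+1}]_{\ell1},\qquad t\ge0,
$$
sum to at most one. The choice $\kappa_\ell=1$ is always admissible and needs no knowledge of the graph. The first layer enters our bounds through
$$
\omega\triangleq\max_{t\ge0}\min_\ell p_\ell(t),\qquad T\triangleq\max_\ell\sum_{t\ge0}t\,p_\ell(t).\tag{4}
$$
We assume $\omega>0$, which is automatic when $\delta_0<1$.

To see the size of these parameters, choose $t_0\ge1$ with $[A^{t_0}]_{\ell1}\ge\pi_\ell/2$ for all $\ell$. Unit gains and $\delta_0=1/t_0$ give $\omega\ge\min_\ell\pi_\ell/(2et_0)$ and $T\le t_0$. If $t_0$ exchanges per observation are allowed, we can replace $A$ by $A^{t_0}$ and take $\delta_0=1$ with maximal gains. This gives $\omega=1$ and $T=0$ on every graph.

Fix a search order $D$. A *candidate* $\theta$ consists of integers $1\le q\le r\le D$, attributes $j_1,\dots,j_r$ and signs $s_1,\dots,s_r$. There are at most $\sum_{r\le D}r(2n_0)^r\le(4n_0)^D$ candidates. A candidate prescribes the scores
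$$
u_\ell(h_\ell)=\frac{\kappa_\ell}{r}\sum_{a:\,o(j_a)=\ell}s_a\,h(j_a)\tag{5}
$$
and the read-out $\boldsymbol x_{1,i}^{\,q}$. With i.i.d. vectors $\boldsymbol h'_t\sim L(\cdot|\gamma)$, the steady state of $\boldsymbol x_{1,i}$ is
$$
\boldsymbol x_\infty=\frac1r\sum_{a=1}^r s_a\boldsymbol y_a,\qquad \boldsymbol y_a\triangleq\sum_{t\ge0}p_{o(j_a)}(t)\,\boldsymbol h'_t(j_a).\tag{6}
$$
The variable $\boldsymbol x_{1,i}$ has the law of (6) truncated to $t<i$. Both lie in $[-1,1]$. Let $\mu^\gamma(\theta)$ be the mean of $\boldsymbol x_\infty^{\,q}$ under class $\gamma$.

Different agents reach agent 1 with different delays, so (6) mixes observations from different instants. The next lemma shows that this mixing cannot erase the dependence.

**Lemma 1 (Dependence Survives Diffusion).** *For every $d\le D$, some candidate satisfies*
$$
|\mu^+(\theta)-\mu^-(\theta)|\ \ge\ M_d\,(\omega/d^4)^d.\tag{7}
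$$
∎

*Proof:* Consider $r$ variables with values in $[-1,1]$. For a nonempty index set $S$, let $m_S$ and $\operatorname{cum}_S$ be their joint moment and joint cumulant. Summing over partitions $\mathcal Q$ of $S$,
$$
\operatorname{cum}_S=\sum_{\mathcal Q}(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!\prod_{I\in\mathcal Q}m_I,\qquad m_S=\sum_{\mathcal Q}\prod_{I\in\mathcal Q}\operatorname{cum}_I .
$$
The number of ordered partitions is $\sum_{\mathcal Q}|\mathcal Q|!\le|S|^{|S|}$, so $|\operatorname{cum}_I|\le r^{|I|}$. Telescoping the products gives
$$
\max_S\big|[\operatorname{cum}_S]^+_-\big|\le r^r\max_S\big|[m_S]^+_-\big|,\qquad
\max_S\big|[m_S]^+_-\big|\le r^{2r}\max_S\big|[\operatorname{cum}_S]^+_-\big|.\tag{8}
$$

By the second inequality, there are attributes $j_1,\dots,j_r$, with $r\le d$, whose joint cumulant has a gap of at least $M_d\,d^{-2d}$. Cumulants are multilinear and add over independent vectors. Hence
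$$
\operatorname{cum}(\boldsymbol y_1,\dots,\boldsymbol y_r)=\Big(\sum_{t\ge0}\prod_{a=1}^r p_{o(j_a)}(t)\Big)\operatorname{cum}\big(\boldsymbol h(j_1),\dots,\boldsymbol h(j_r)\big),
$$
where bounded convergence justifies the infinite sum. All terms in the parentheses are nonnegative, and one is at least $\omega^d$.

Let $\operatorname{cum}_r$ be the $r$-th cumulant of a single variable. Expanding and averaging over the signs leaves only the terms in which each index appears once:
$$
2^{-r}\sum_{s_1,\dots,s_r}s_1\cdots s_r\operatorname{cum}_r(\boldsymbol x_\infty)=\frac{r!}{r^r}\operatorname{cum}(\boldsymbol y_1,\dots,\boldsymbol y_r).
$$
For some signs, $\operatorname{cum}_r(\boldsymbol x_\infty)$ therefore has a gap of at least $M_d\,\omega^d d^{-3d}$. The first inequality in (8), applied to $r$ repetitions of $\boldsymbol x_\infty$, gives a power $q\le r$ satisfying (7). □

## 4. Two-Layer Social Machine Learning

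During training, the agents run (3) for each candidate on the examples of each class. Agent 1 records
$$
\widetilde{\boldsymbol\mu}^\gamma(\theta)\triangleq\frac1N\sum_{n=1}^N\widetilde{\boldsymbol x}_{1,n}^{\,q}.
$$
It announces a candidate that maximizes $|\widetilde{\boldsymbol\mu}^+-\widetilde{\boldsymbol\mu}^-|$. Let $\widetilde{\boldsymbol s}$ be the sign of this difference, and let $\widetilde{\boldsymbol\mu}$ be the midpoint of the two means.

During prediction, the agents run (3) with the selected scores, and run (2) with
$$
\boldsymbol c_{1,i}=\widetilde{\boldsymbol s}\,\big(\boldsymbol x_{1,i}^{\,q}-\widetilde{\boldsymbol\mu}\big),\qquad \boldsymbol c_{\ell,i}=0\quad(\ell\ne1).\tag{9}
$$
Subtracting $\widetilde{\boldsymbol\mu}$ is the debiasing step of [1]. Each exchange carries two scalars.

### 4.1. Consistency

**Theorem 1 (Two-Layer Consistency).** *Assume $M_d>0$ for some $d\le D$. Set $G\triangleq M_d(\omega/d^4)^d$, and let $N\ge16DT/G$. With probability at least*
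$$
1-4(4n_0)^D\exp\Big\{-\frac{NG^2}{512D^2}\Big\}\tag{10}
$$
*over the training set, the following holds for both states, every agent $k$ and every $\delta\in(0,1)$:*
$$
\limsup_{i\to\infty}\ \mathbb P\big(\widehat{\boldsymbol\gamma}_{k,i}\ne\gamma\,\big|\,\gamma,\text{training set}\big)\le\exp\Big\{-\frac{V_k(\delta)\,G^2}{32D^2\,\delta}\Big\}.\tag{11}
$$
*Here $V_k(\delta)\triangleq\delta\sum_{t\ge0}(1-\delta)^t[A^{t+1}]_{1k}$ tends to $\pi_1$ as $\delta\to0$, so learning is consistent.* ∎

*Proof:* We use McDiarmid's inequality [20]. If a function of independent variables changes by at most $b_n$ when its $n$-th argument changes, then each tail at distance $z$ from its mean has probability at most $\exp(-2z^2/\sum_nb_n^2)$.

Fix a candidate and put $\bar p(t)=r^{-1}\sum_ap_{o(j_a)}(t)$. The read-out is $D$-Lipschitz on $[-1,1]$. Therefore
$$
\big|\mathbb E\widetilde{\boldsymbol\mu}^\gamma-\mu^\gamma\big|\le\frac DN\sum_{n\ge1}\sum_{t\ge n}\bar p(t)\le\frac{DT}N\le\frac G{16}.
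$$
Changing example $n$ changes $\widetilde{\boldsymbol x}_{1,n+t}$ by at most $2\bar p(t)$, and hence changes $\widetilde{\boldsymbol\mu}^\gamma$ by at most $2D/N$. Take $z=G/16$ and apply a union bound. With probability at least (10), we have $|\widetilde{\boldsymbol\mu}^\gamma(\theta)-\mu^\gamma(\theta)|\le G/8$ for all $\theta$ and $\gamma$.

Fix a training set with this property. By Lemma 1, the selected candidate has an empirical gap of at least $3G/4$. For that candidate,
$$
\gamma\,\widetilde s\,(\mu^\gamma-\widetilde\mu)\ \ge\ \frac{3G}8-\frac G8=\frac G4,\qquad\gamma=\pm1 .
$$

Now $\boldsymbol\lambda_{k,i}=\sum_{t<i}v(t)\boldsymbol c_{1,i-t}$, where $v(t)=\delta(1-\delta)^t[A^{t+1}]_{1k}\le\delta$. Thus $\lim_i\mathbb E\,\gamma\boldsymbol\lambda_{k,i}\ge V_kG/4$. Changing $\boldsymbol h_{i-t}$ changes $\boldsymbol\lambda_{k,i}$ by at most $b_t=2D\,(v*\bar p)(t)$, where $*$ denotes convolution. Since $b_t\le2D\delta$ and $\sum_tb_t\le2DV_k$, we have $\sum_tb_t^2\le4D^2\delta V_k$. An error requires $\gamma\boldsymbol\lambda_{k,i}\le0$, and McDiarmid's inequality gives (11). □

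**Corollary 1 (Joint Identifiability Suffices).** *Take unit gains, $\delta_0=1/2$ and $D=\lceil\log N\rceil$. If $L(\cdot|+1)\ne L(\cdot|-1)$, the probability of consistent learning tends to one as $N\to\infty$.* ∎

*Proof:* Fix $d$ with $M_d>0$. Then $G$ does not depend on $N$, the assumptions of Theorem 1 hold for large $N$, and (10) tends to one. □

These choices use no knowledge of the distributions or of the global topology. The condition is also necessary, since equal laws cannot be distinguished by any rule. Unbounded real attributes are covered by first applying $\tanh$ to each of them.

### 4.2. Neural Network Complexity

Theorem 1 is useful when a moment of moderate order separates the classes. One might expect a very deep centralized classifier to exploit interactions of arbitrarily high order. We now show that, at bounded path norm, it cannot.

Consider a feedforward network with $L$ layers of arbitrary finite widths:
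$$
g^{(1)}_m(h)=\sum_jw^{(1)}_{mj}h(j)-b^{(1)}_m,\qquad
g^{(l)}_m(h)=\sum_jw^{(l)}_{mj}\,\sigma^{(l)}_{mj}\big(g^{(l-1)}_j(h)\big)-b^{(l)}_m.\tag{12}
$$
Its output is $f=g_1^{(L)}$. The offsets are arbitrary. Each activation is any 1-Lipschitz function, possibly different on each edge. Other Lipschitz constants can be absorbed into the weights. Define
$$
B^{(1)}_m=\sum_j|w^{(1)}_{mj}|,\qquad B^{(l)}_m=\sum_j|w^{(l)}_{mj}|\,B^{(l-1)}_j .
$$
The *path norm* of the network is $B_1^{(L)}$. For instance, the logits in [1, Lemma 1] have row norms at most $b$, activation constant $L_\sigma$ and input bound $c$. After rescaling the inputs, their path norm is at most $2c\,b^LL_\sigma^{L-1}$.

**Theorem 2 (Depth-Free Polynomial Approximation).** *There is a universal constant $C$ with the following property. Let $0<\varepsilon<1$ and*
$$
d(\varepsilon)\triangleq\big\lceil\exp\{C\log^2(2/\varepsilon)\}\big\rceil .\tag{13}
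$$
*For every network (12) of path norm at most $B$, there are a constant $c_0$ and a real polynomial $P$ such that, on $[-1,1]^{n_0}$,*
$$
|f-c_0|\le B,\qquad|f-c_0-BP|\le\varepsilon B,\qquad\deg P\le d(\varepsilon),\qquad\|P\|_1\le6\cdot2^{d(\varepsilon)}.\tag{14}
$$
∎

*Proof:* We first show that an activation can depart from an isometry only by shrinking the range of its input. We then smooth all activations with one parameter $\beta$, charging every error to the range that is lost. Finally, we recover the smoothed network at large $\beta$ from its Taylor series at $\beta=0$.

***Step 1: A normal form.*** Define *formulas* $F$, each with a *radius* $\rho\in[0,1]$, by three rules.

(a) The functions $\pm h(j)$ are formulas of radius $1$.

(b) A convex combination of formulas is a formula. Its radius is the same combination of the radii.

(c) If $F$ has radius $\rho$ and $0\le\eta\le\rho$, then $\pm\phi(F)$ is a formula of radius $\rho-\eta$, where
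$$
\phi(y)=y-\psi(y),\qquad\psi(y)=b+\int_{-1}^1\chi(t)\operatorname{sign}(y-t)\,dt,\tag{15}
$$
with $0\le\chi\le1$, $\int\chi\le2\eta$ and $|b|\le2\eta$.

We claim that each $g^{(l)}_m/B^{(l)}_m$ equals a constant plus a formula satisfying $|F|\le\rho$ on the cube. Units with $B^{(l)}_m=0$ are constant and can be absorbed into the offsets.

The first layer follows from (a) and (b). Up to a constant, a normalized unit of a later layer is a convex combination of 1-Lipschitz functions of the preceding normalized units. It therefore suffices to put $\sigma(F)$ in the form (c), up to a constant, when $\sigma$ is 1-Lipschitz and $|F|\le\rho$.

Subtract a constant so that $\sigma([-\rho,\rho])=[-\rho',\rho']$, and set $\eta=\rho-\rho'\ge0$. After possibly changing the sign of $\sigma$, there are points $y_-\le y_+$ in $[-\rho,\rho]$ with $\sigma(y_\pm)=\pm\rho'$. They satisfy $y_+-y_-\ge2\rho'$.

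The function $\psi(y)=y-\sigma(y)$ is nondecreasing and 2-Lipschitz on $[-\rho,\rho]$. Moreover,
$$
0\le\psi(\rho)\le\eta+(\rho-y_+),\qquad0\le-\psi(-\rho)\le\eta+(y_-+\rho).
$$
Adding these inequalities gives $\psi(\rho)-\psi(-\rho)\le4\eta$. Extend $\psi$ by constants outside $[-\rho,\rho]$. Then (15) holds with $\chi=\psi'/2$ and $b=(\psi(\rho)+\psi(-\rho))/2$, and $|\phi(F)|\le\rho'$. This proves the claim.

Thus $f=c_0+B'F$, with $B'\le B$ and $|F|\le1$. It remains to approximate $F$.

***Step 2: Smoothing.*** Let $F_\beta$ be obtained from $F$ by replacing each map (15) with
$$
\phi_\beta(z)\triangleq z-b-\int_{-1}^1\chi(t)\tanh\big(\beta(z-t)\big)\,dt.\tag{16}
$$
We prove by induction that, for real $\beta>0$,
$$
(F-F_\beta)^2\le8(1-\rho)/\beta.\tag{17}
$$
Rule (a) is immediate, and rule (b) follows from Jensen's inequality.

For rule (c), let $\boldsymbol\xi$ have distribution function $(1+\tanh\beta s)/2$. Then $\phi_\beta(y)=y-\mathbb E\psi(y+\boldsymbol\xi)$ and $\mathbb E|\boldsymbol\xi|=(\log2)/\beta$. For real $y,y'$, put $\boldsymbol e=\psi(y)-\psi(y'+\boldsymbol\xi)$. We have $|\boldsymbol e|\le4\eta$. Since $\psi$ is nondecreasing and 2-Lipschitz,
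$$
\boldsymbol e\,\big(2(y-y'-\boldsymbol\xi)-\boldsymbol e\big)\ge0 .
$$
Consequently,
$$
\big(\phi(y)-\phi_\beta(y')\big)^2\le\mathbb E(y-y'-\boldsymbol e)^2\le(y-y')^2-2\,\mathbb E[\boldsymbol e\boldsymbol\xi]\le(y-y')^2+8\eta/\beta .
$$
The radius decreases by $\eta$, so (17) is preserved.

***Step 3: Expansion at $\beta=0$.*** For a series $X=\sum_k\beta^kP_k(h)$ with polynomial coefficients, define $\|X\|=\sum_k16^{-k}\|P_k\|_1$. The series of finite norm with $\deg P_k\le k$ form a Banach algebra. We claim that
$$
F_\beta=\sum_{k\ge0}\beta^kP_k,\qquad\deg P_k\le\max(k,1),\qquad\|F_\beta\|\le6-5\rho.\tag{18}
$$
Rules (a) and (b) are immediate. In rule (c), for $|t|\le1$, the series $X=\beta(F_\beta-t)$ belongs to the algebra and has norm at most $7/16$. Hence $\tanh X$ belongs to the algebra, and $\|\tanh X\|\le\tan(7/16)<1$. By (16), the norm increases by at most $4\eta$. This proves (18).

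In particular, for each $h$ in the cube, $F_\beta(h)$ is holomorphic and bounded by $6$ on the disc $|\beta|<1/16$.

***Step 4: Analyticity in a sector.*** Fix $h$ in the cube and $\bar\beta\ge1$. Set $S=\frac12\log(64\bar\beta)>2$, and define
$$
\Sigma\triangleq\Big\{\beta\in\mathbb C:\ |\beta|<\bar\beta,\ \ |\operatorname{Im}\beta|<\frac{\operatorname{Re}\beta}{4S}\Big\}.
$$
For $\beta=|\beta|e^{\jmath\alpha}\in\Sigma$, put $\tau=\cos\alpha/(4|\beta|)$. Note that $\cos\alpha>0.99$. We prove by induction that $F_\beta(h)$ is holomorphic on $\Sigma$ and satisfies
$$
|\operatorname{Im}F_\beta|\le\tau(2-\rho),\qquad|F_\beta|\le6-5\rho.\tag{19}
$$
Both bounds are affine in $\rho$, so only rule (c) needs an argument.

Let $H=\tau(2-\rho)\in[\tau,2\tau]$. For $|\operatorname{Im}z|\le H$ and real $t$, write $\beta(z-t)=s+\jmath\vartheta$. Then
$$
\vartheta=s\tan\alpha+\frac{\operatorname{Im}z}{4\tau},\qquad\Big|\frac{ds}{dt}\Big|=|\beta|\cos\alpha.\tag{20}
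$$
We use the identities
$$
|\tanh(s+\jmath\vartheta)|^2=\frac{\cosh2s-\cos2\vartheta}{\cosh2s+\cos2\vartheta},\qquad
\operatorname{Im}\tanh(s+\jmath\vartheta)=\frac{\sin2\vartheta}{\cosh2s+\cos2\vartheta}.
$$
There are two ranges of $s$.

- If $|s|\le S$, then $|\vartheta|\le3/4<\pi/4$, so $|\tanh|\le1$.
- If $|s|>S$, then $|\tanh|\le\coth2<3/2$ and $|\operatorname{Im}\tanh|\le3e^{-2|s|}$.

No pole is encountered, so (16) preserves holomorphy in $\beta$. Also $|\phi_\beta(z)-z|\le2\eta+3\eta$, which gives the second bound in (19).

For the first bound, we must show that $|\operatorname{Im}\phi_\beta(z)|\le H+\tau\eta$ on the strip $|\operatorname{Im}z|\le H$. The function $\operatorname{Im}\phi_\beta$ is bounded and harmonic there, and continuous up to the boundary. By the maximum principle for a strip, it suffices to check the two boundary lines. We treat $\operatorname{Im}z=H$. The other line is identical after reversing signs.

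Put $I(t)=\operatorname{Im}\tanh(\beta(z-t))$, so that $|I|\le1$ and
$$
\operatorname{Im}\phi_\beta(z)=H-\int\chi I .
$$
By (20), $\vartheta\in[0,3/4]$ when $|s|\le S$, and hence $I\ge0$ in that range. Also $e^{-2S}\le\tau/(16\cos\alpha)$. The negative part $I_-=\max(-I,0)$ therefore obeys
$$
\sup I_-\le3e^{-2S}\le\frac\tau2,\qquad\int_{\mathbb R}I_-\,dt\le\frac{3e^{-2S}}{|\beta|\cos\alpha}\le\frac{3\tau^2}{4\cos^3\alpha}\le\tau^2.\tag{21}
$$
We also have
$$
\int_{\mathbb R}I\,dt=2H.\tag{22}
$$
Indeed, $\int_{\mathbb R}[\tanh(\beta(z-t))+\operatorname{sign}t]\,dt$ converges absolutely on the strip, vanishes at $z=0$, and has derivative $2$. It therefore equals $2z$.

The first inequality in (21) gives $\int\chi I\ge-\tau\eta$. For the opposite direction there are two cases.

- If $\eta\le\tau$, then $\int\chi I\le2\eta\le2H$.
- If $\eta>\tau$, then (21) and (22) give $\int\chi I\le2H+\tau^2\le2H+\tau\eta$.

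Thus $|\operatorname{Im}\phi_\beta(z)|\le H+\tau\eta$, which completes the induction.

The functions in Steps 3 and 4 obey the same recursion, so they agree where both are defined. We conclude that $F_\beta(h)$ is holomorphic and bounded by $6$ on $\Omega\triangleq\{|\beta|<1/16\}\cup\Sigma$.

***Step 5: Continuation and truncation.*** Choose
$$
\beta_0=\frac{32}{\varepsilon^2},\quad\Lambda=1+64\beta_0,\quad\bar\beta=\frac{3\Lambda}{64},\quad\nu=\frac1{8\log(3\Lambda)},\quad\varsigma=\frac12\Lambda^{-1/\nu}.
$$
Then $1/(4S)=4\nu$, and (17) gives $|F-F_{\beta_0}|\le\varepsilon/2$. For $|\zeta|<1$, define
$$
W(\zeta)=\big(1-(1-\varsigma)\zeta\big)^{-\nu},\qquad\beta(\zeta)=\frac{W(\zeta)-1}{64}.
$$
The base of the power has real part greater than $\varsigma$. Hence $|\arg W|<\nu\pi/2$ and $|W|\le2\Lambda$, which gives $|\beta(\zeta)|<\bar\beta$.

If $|W|\le2$, then $|\beta(\zeta)|<1/16$. If $|W|>2$, then $\operatorname{Re}W-1\ge0.4|W|$ and $|\operatorname{Im}W|\le\nu\pi|W|/2$, so $\beta(\zeta)\in\Sigma$. Thus $\beta(\cdot)$ maps the unit disc into $\Omega$. It sends $0$ to $0$, and it sends $\zeta_0=(1-2\varsigma)/(1-\varsigma)\in(0,1-\varsigma]$ to $\beta_0$.

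Expand $F_{\beta(\zeta)}(h)=\sum_kQ_k(h)\zeta^k$. Cauchy's estimate gives $|Q_k(h)|\le6$ on the cube. Since $\beta(0)=0$, each $Q_k$ is a real linear combination of $P_0,\dots,P_k$, and so has degree at most $\max(k,1)$. The Taylor coefficients of $\beta(\cdot)$ are nonnegative and $\beta(1/2)\le1/16$. By (18),
$$
\sum_k2^{-k}\|Q_k\|_1\le\sum_k\|P_k\|_1\,\beta(1/2)^k\le6 .
$$

For $d\ge1$, the polynomial $Q=\sum_{k\le d}\zeta_0^kQ_k$ therefore has degree at most $d$ and $\|Q\|_1\le6\cdot2^d$. On the cube,
$$
|F_{\beta_0}-Q|\le6e^{-\varsigma d}/\varsigma\le\varepsilon/2\qquad\text{if}\quad d\ge\varsigma^{-1}\log\frac{12}{\varsigma\varepsilon}.
$$
Finally, $\log(1/\varsigma)=\log2+8\log\Lambda\,\log(3\Lambda)=O(\log^2(2/\varepsilon))$, so (13) suffices. Taking $P=(B'/B)Q$ proves (14). □

A single unit $|h(1)|$ already requires degree of order $1/\varepsilon$, by Bernstein's classical theorem. Theorem 2 says that unlimited depth raises this to at most a quasi-polynomial.

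We now combine Theorems 1 and 2. Let $R(f)=\mathbb E\log(1+e^{-\boldsymbol\gamma f(\boldsymbol h)})$ be the logistic risk of a function of *all* the attributes.

**Theorem 3 (Detecting What a Deep Network Detects).** *Suppose that some network (12) of path norm at most $B$ satisfies $R(f)\le\log2-\Delta$, with $\Delta>0$. Set*
$$
\varepsilon=\frac\Delta B,\qquad D=d(\varepsilon),\qquad G_0=\frac\varepsilon3\Big(\frac{\omega}{2D^4}\Big)^D.
$$
*For $0<p<1$, if*
$$
N\ \ge\ \frac{2048D^3}{G_0^2}\Big(T+\log\frac{2n_0}p\Big),\tag{23}
$$
*then, with probability at least $1-p$, the two-layer strategy learns consistently and satisfies (11) with $G_0$ in place of $G$.* ∎

*Proof:* Convexity gives $\log(1+e^{-y})\ge\log2-y/2$, so $[\mathbb Ef]^+_-\ge4\Delta$. The range of $f$ has length at most $2B$, and hence $\varepsilon\le1/2$. The polynomial in Theorem 2 satisfies $[\mathbb EP]^+_-\ge4\varepsilon-2\varepsilon=2\varepsilon$. Therefore
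$$
M_D\ge\frac{2\varepsilon}{\|P\|_1}\ge\frac{\varepsilon}{3\cdot2^D}.
$$
Theorem 1 applies with $G\ge G_0$, and (23) makes (10) at least $1-p$. □

The agents never need to find $f$, and their individual marginals may carry no information. When $\omega=1$ and $T=0$, the training size depends on the number of agents only through $\log n_0$. The factor multiplying the parentheses in (23) is at most $(2/\omega)^{\exp(C'\log^2(2/\varepsilon))}$, and training examines up to $(4n_0)^D$ candidates. The theorem thus establishes what is possible in principle. Its constants are not practical.

Theorem 2 also bears on an assumption in [1], namely that each agent can minimize a nonconvex empirical risk. A convex program matches the best network of any depth, up to a prescribed error.

**Corollary 2 (Convex Training at Any Depth).** *Let $R^o$ be the infimum of $R$ over all networks (12) of path norm at most $B$, and let $d=d(\varepsilon)$. Let $\widetilde{\boldsymbol P}$ minimize the empirical logistic risk, on $N$ examples per class, over polynomials of degree at most $d$ with $\|P\|_1\le7B2^d$. Then*
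$$
\mathbb E\,R(\widetilde{\boldsymbol P})\le R^o+\varepsilon B+C'B\,2^d\sqrt{\frac{d\log(2n_0)}N}.\tag{24}
$$
*Suppose instead that $\|h\|_2\le1$ and that $B_m^{(1)}$ is defined as the Euclidean norm of row $m$. Then (24) holds without $\log(2n_0)$ for minimization over the ball of radius $7B2^d$ in the Hilbert space with kernel $\sum_{r=0}^d(h^\top h')^r$.* ∎

*Proof:* The derivative of $R(f+c)$ in $c$ is $\mathbb E(1+e^{-f-c})^{-1}-1/2$. It is nonnegative when $f+c\ge0$ everywhere, and nonpositive when $f+c\le0$ everywhere. We may therefore assume $|c_0|\le B$ in (14). Then $c_0+BP$ is feasible. Since the loss is 1-Lipschitz, its risk is at most $R(f)+\varepsilon B$.

In the Euclidean case, apply Theorem 2 with the normalized first-layer linear forms as variables. A product of at most $d$ such forms has Hilbert norm at most one, so feasibility again holds.

By symmetrization and contraction, applied to each class, the expected excess risk over the feasible set is at most a constant times its Rademacher complexity. For an $\ell_1$ ball of radius $a$ over $m$ features bounded by one, this complexity is at most $a\sqrt{2\log(2m)/N}$. For a Hilbert ball of radius $a$ whose kernel is at most $d+1$ on the diagonal, it is at most $a\sqrt{(d+1)/N}$ [21, Ch. 26]. Substitute $a=7B2^d$ and $m\le(2n_0)^d$. □

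For fixed $B$ and accuracy, both programs have size polynomial in $n_0$, with no dependence on depth. In the Euclidean case, which includes the setting of [14], the exponent of $n_0$ is universal.

## 5. An Illustrative Example

In place of a simulation, we analyze an instance in which only large groups of agents hold any information. It also shows that an exponentially small margin in Theorem 3 is not an artifact of the proof. The construction combines moment matching with an inner product, as used in depth separation [22].

Fix $m\ge1$. There are $K=80m^2$ agents, each observing one sign, arranged in $40m^2$ pairs. At each instant, draw $\boldsymbol\iota\sim\mathrm{Binomial}(m,1/2)$ conditioned on $(-1)^{\boldsymbol\iota}=\gamma$, and put $\boldsymbol\vartheta=\boldsymbol\iota/(2m)$. Given $\vartheta$, the pairs are independent, and each takes the value $(a,b)\in\{\pm1\}^2$ with probability $(1+\vartheta ab)/4$.

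**Theorem 4 (Price of a Single Scalar).** *In this model:*

*i) every group of fewer than $2m$ agents has the same law under both states;*

*ii) a network with two hidden layers and path norm $4\pi m$ has risk at most $\log2-1/8$;*

*iii) for any graph and $\delta_0$, any scores $|u_\ell|\le U$ whose steady state satisfies $|\boldsymbol x_\infty|\le1$, any 1-Lipschitz read-out $\varphi$, and any integer $J\ge1$,*
$$
\big|[\mathbb E\varphi(\boldsymbol x_\infty)]^+_-\big|\le3J\,2^{-m}+2U(1-\delta_0)^J.\tag{25}
$$
∎

*Proof:* For any function $\Phi$,
$$
[\mathbb E\Phi(\boldsymbol\vartheta)]^+_-=2^{1-m}\sum_{\iota=0}^m(-1)^\iota\binom m\iota\Phi\Big(\frac\iota{2m}\Big).\tag{26}
$$
This is an $m$-th finite difference. A group of fewer than $2m$ agents contains fewer than $m$ complete pairs. Its conditional probabilities are polynomials in $\vartheta$ of degree below $m$, which proves *i)*.

For *ii)*, let $\bar z$ be the average of $ab=|a+b|-1$ over the pairs, and take $f=\cos(2\pi m\bar z)$. This network has path norm $4\pi m$, and $\gamma f=\cos(2\pi m(\bar z-\vartheta))$. Given $\vartheta$, the average has mean $\vartheta$ and variance at most $1/(40m^2)$. Hence $\mathbb E\boldsymbol\gamma f\ge1-\pi^2/20\ge1/2$. The inequality $\log(1+e^{-y})\le\log2-y/2+y^2/8$ gives the claim.

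For *iii)*, consider a product of functions of modulus one, with one factor per agent. Each factor has the form $\alpha_0+\alpha_1a$, where $|\alpha_0|^2+|\alpha_1|^2=1$. A pair contributes $\alpha_0\alpha_0'+\vartheta\alpha_1\alpha_1'$ to the conditional mean. By Cauchy–Schwarz, the conditional mean $\Phi(\vartheta)$ of the whole product is a polynomial bounded by one on the complex unit disc. Thus $|\Phi^{(m)}|\le m!\,2^m$ on $[0,1/2]$, and the modulus of (26) is at most
$$
2^{1-m}(2m)^{-m}\,m!\,2^m\le2^{1-m}.
$$

Keep only the first $J$ delays in $\boldsymbol x_\infty$. This changes it by at most $U(1-\delta_0)^J$. The characteristic function of the truncated variable is a product of $J$ means of the type just considered. Its gap is therefore at most $J2^{1-m}$ at every frequency.

Extend $\varphi$ from $[-1,1]$ by reflection to a 1-Lipschitz function of period $4$. Parseval's identity for its derivative, together with Cauchy–Schwarz, bounds the absolute sum of its nonconstant Fourier coefficients by $2/\sqrt3$. Summing over frequencies and adding the truncation error under both states gives (25). □

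Here $B/\Delta=32\pi m$. With $\delta_0=1$, even full connectivity leaves a gap of at most $3\cdot2^{-m}$, which is exponentially small in $B/\Delta$. When $\omega=1$, Theorem 3 guarantees a margin whose negative logarithm is at most quasi-polynomial in $B/\Delta$, at every depth. Whether this quasi-polynomial can be replaced by a polynomial, here and in (13), remains open.

## References

[1] V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Network classifiers based on social learning," arXiv:2010.12306, 2020.

[2] V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Learning from heterogeneous data based on social interactions over graphs," *IEEE Trans. Inf. Theory*, 2023.

[3] P. Hu, V. Bordignon, M. Kayaalp, and A. H. Sayed, "Non-asymptotic performance of social machine learning under limited data," arXiv:2306.09397, 2023.

[4] P. Hu, M. Kayaalp, and A. H. Sayed, "Test-time collaborative classification over multi-agent networks," arXiv:2608.24787, 2026.

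[5] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, 2012.

[6] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, 2018.

[7] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, 1986.

[8] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," in *Proc. COLT*, 2023.

[9] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," in *Proc. COLT*, 2018.

[10] M. Sellke, "On size-independent sample complexity of ReLU networks," arXiv:2306.01992, 2023.

[11] R. Magen and O. Shamir, "Initialization-dependent sample complexity of linear predictors and neural networks," arXiv:2305.16475, 2023.

[12] J. Nakhleh and R. D. Nowak, "Deep neural variation spaces: A unifying perspective on depth and complexity," arXiv:2607.05546, 2026.

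[13] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM J. Computing*, 2011.

[14] Y. Zhang, J. D. Lee, and M. I. Jordan, "$\ell_1$-regularized neural networks are improperly learnable in polynomial time," in *Proc. ICML*, 2016.

[15] S. Goel, V. Kanade, A. Klivans, and J. Thaler, "Reliably learning the ReLU in polynomial time," in *Proc. COLT*, 2017.

[16] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227, 2018.

[17] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[18] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[19] P. Comon, "Independent component analysis, a new concept?," *Signal Processing*, 1994.

[20] C. McDiarmid, "Concentration," in *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 1998.

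[21] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[22] A. Daniely, "Depth separation for neural networks," in *Proc. COLT*, 2017.
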